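\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\newtheoremstyle{note}{}{}{}{}{\itshape}{.}{.5em}{}
\theoremstyle{note}
\newtheorem{remark}{Remark}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\Luk}{\ensuremath{\text{\textbf{\upshape{\L}}}}}
\newcommand{\Gog}{\ensuremath{\mathbf{\Pi}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RatL}{[0,1]_{\mathbb{Q}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sconj}{\mathbin{\&}}

\begin{document}

\title{Decidability of weakly cancellative fuzzy logic and of
  the $\forall\exists$-theory of totally ordered commutative monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

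\maketitle

\begin{abstract}
  We prove that the $\forall\exists$-theory of totally ordered commutative
  monoids is decidable, whereas their $\exists\forall$-theory is not. It
  follows that entailment from finite theories is decidable over every class
  of MTL-chains defined by a universal sentence which does not mention the
  residuum. In particular, the logic WCMTL is decidable. This is the logic of
  the left-continuous t-norms whose residuum is continuous in the second
  argument, which is the condition used in the completeness theorem of
  Vychodil's rational fuzzy attribute logic. We also show that over each such
  t-norm, least models of finite sets of attribute implications are reached in
  finitely many steps. Hence, the attribute logic of such a t-norm is
  decidable whenever its operations restrict to computable operations on the
  rationals.
\end{abstract}

\section{Introduction}\label{sec:intro}
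This paper is concerned with algorithms for reasoning in fuzzy logics. In these
logics, a proposition takes a truth degree from a linearly ordered scale,
usually the real unit interval. The scale carries a multiplication $\otimes$,
which interprets conjunction, and its residuum $\rightarrow$, which interprets
implication~\cite{EG,Haj}. What follows from given assumptions depends on the
multiplication. An expert who supplies a rule like ``if the pressure is high at
least to degree $0.8$, then the risk is high at least to degree $0.6$'' can
seldom say which multiplication is the right one, but may accept general laws
that it should obey. One would therefore like to compute consequences not only
for a given multiplication but also for all multiplications which obey the laws.

Our starting point is the rational fuzzy attribute logic (RFAL) of
Vychodil~\cite{Vy}, which formalizes rules of this kind. RFAL is complete in
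Pavelka style for every left-continuous t-norm whose operations preserve
rational numbers and whose residuum is continuous in the second argument. Its
decidability, however, is obtained in~\cite{Vy} for just two of these
structures, the standard \L ukasiewicz and product algebras. We ask how much
can be decided under the hypothesis of the completeness theorem.

The continuity condition turns out to be the law of \emph{weak cancellation}:
$a \otimes c = b \otimes c > 0$ implies $a = b$. The propositional logic of this
law is the logic WCMTL, introduced in 2006 by Montagna, Noguera, and
Hor\v{c}\'{\i}k~\cite{MNH} as an extension of the monoidal t-norm logic MTL.
It is contained in both the \L ukasiewicz and product logics and it cannot be
decided by looking for finite counterexamples. To our knowledge, its
decidability has remained open.

We prove that WCMTL is decidable, and that the same is true if weak
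cancellation is replaced by \emph{any} universal law about the multiplication
and the order of a residuated chain. One algorithm works for all laws. The
reason is that the existence of a counterexample to an entailment is expressed
by a first-order sentence of the form ``there are degrees such that for all
degrees \dots'' which speaks about an ordered monoid only. Our main theorem says
that satisfiability of all such sentences in totally ordered commutative monoids
is decidable. For the opposite order of quantifiers, it is undecidable. In
addition, we extend the decidability theorem of~\cite{Vy} from the two algebras
to every structure covered by the completeness theorem whose operations on
rational numbers are computable.

Let us compare this with earlier results. MTL is decidable by Ono's adaptation
of the finite embeddability argument of Blok and van Alten~\cite{BvA}.
Hor\v{c}\'{\i}k~\cite{Hor} proved the decidability of $\Pi$MTL, the logic of
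full cancellation, where the non-zero degrees lie in an ordered group.
Balasubramanian, Lang, and Ramanayake~\cite{BLR} covered, among other logics,
all extensions of MTL by finitely many analytic hypersequent rules. Our laws are
subject to no analyticity condition. The closest work is the recent paper by
Draisma, Metcalfe, and Santschi~\cite{DMS}, who describe the compatible
preorders on finitely generated commutative monoids and deduce that the
\emph{universal} theory of totally ordered commutative monoids is decidable. We
go one quantifier alternation further, and it is this alternation which
expresses the residuum and the laws. The first step of our proof
(Lemma~\ref{le:structure}) is a structural result of the same kind as those
in~\cite{DMS}, where induction over monoid actions is also used, and as
Robbiano's description of term orders~\cite{Rob}. We prove it in the form we
need and do not claim its idea as new. The second step shows that the infinitely
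many instances of a universal sentence in such a monoid follow from a single
first-order condition on its real parameters, as long as the algebraic relations
between the parameters are kept. It uses branching along flat directions, a
technique from integer programming~\cite{KP,Len}.

Section~\ref{sec:prelim} fixes notation and lists the known results we use. The
results are stated in Section~\ref{sec:results}. Those on classes of structures
are proved in Section~\ref{sec:details}. Section~\ref{sec:least} deals with
attribute implications over a fixed structure and can be read independently of
Section~\ref{sec:details}.

\section{Preliminaries}\label{sec:prelim}
A \emph{tomonoid} is a structure $\langle M,\otimes,1,\leq\rangle$ where
\begin{itemize}\parskip=0pt
\item[\itm{1}] $\langle M,\otimes,1\rangle$ is a commutative monoid,
\item[\itm{2}] $\leq$ is a total order on $M$, and
\item[\itm{3}] $a \leq b$ implies $a \otimes c \leq b \otimes c$.
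\end{itemize}
The unit may lie anywhere in the order. A \emph{residuated chain} (an MTL-chain)
is a tomonoid with greatest element $1$, least element $0$, and an operation
$\rightarrow$ such that $c \otimes a \leq b$ iff $c \leq a \rightarrow b$.
We write $\wedge$ and $\vee$ for minimum and maximum.

A residuated chain $\mathbf{L}$ is \emph{standard} if it is defined on $[0,1]$
with the natural order. Then $\otimes$ is a left-continuous t-norm, i.e., it
distributes over suprema. Following~\cite{Vy}, a standard chain is
\emph{rationally closed} if $\RatL = [0,1] \cap \Q$ is closed under $\otimes$
and $\rightarrow$. We call it \emph{effective} if, in addition, both operations
are computable on $\RatL$. The standard \L ukasiewicz and product algebras
$\Luk$ and $\Gog$ are effective.

The completeness theorem of~\cite{Vy} assumes a rationally closed chain in which
\begin{align}
  a \rightarrow \textstyle\bigvee\{b_i;\, i \in I\} &=
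  \textstyle\bigvee\{a \rightarrow b_i;\, i \in I\}
  \label{eqn:cont}
\end{align}
for all non-empty families. A residuated chain is \emph{weakly cancellative} if
\begin{align}
  a \otimes c = b \otimes c > 0 \quad\text{implies}\quad a = b.
  \label{eqn:wc}
\end{align}
Since $c \otimes (c \rightarrow (c \otimes a)) = c \otimes a$ always holds,
\eqref{eqn:wc} is equivalent to
\begin{align}
  c \otimes a > 0 \quad\text{implies}\quad c \rightarrow (c \otimes a) = a.
  \label{eqn:wc2}
\end{align}

\begin{lemma}\label{le:wc}
  A standard chain satisfies~\eqref{eqn:cont} iff it is weakly cancellative.
\end{lemma}
\begin{proof}
  Assume~\eqref{eqn:wc}, put $b = \bigvee\{b_i;\, i \in I\}$, and let
  $d < a \rightarrow b$. Either $a \otimes d = 0$, or
  $a \otimes d < a \otimes (a \rightarrow b) \leq b$. In both cases
  $d \leq a \rightarrow b_i$ for some $i$. This gives ``$\leq$''
  in~\eqref{eqn:cont}, and ``$\geq$'' always holds.
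  Conversely, assume~\eqref{eqn:cont} and let
  $a \otimes c = b \otimes c = d > 0$. We have $c \rightarrow d' < a$ for all
  $d' < d$, whence $b \leq c \rightarrow d \leq a$. Symmetrically, $a \leq b$.
\end{proof}

We denote by $\W$ the class of all rationally closed weakly cancellative
standard chains. These are the structures to which \cite[Theorem 2]{Vy} applies.

Let $\N = \{0,1,2,\ldots\}$. A subset of $\N^n$ is \emph{semilinear} if it is a
finite union of sets $u_0 + \N u_1 + \cdots + \N u_s$ with $u_i \in \N^n$.
Besides textbook results of algebra and convexity, we use the following facts.
\begin{itemize}\parskip=0pt
\item[(F1)]
  A subset of $\N^n$ is semilinear iff it is first-order definable in
  $\langle\N,+\rangle$ iff it is given by a Boolean combination of linear
  inequalities and congruences with integer coefficients
  (Presburger; Ginsburg and Spanier~\cite{GS}).
\item[(F2)]
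  Every congruence of the monoid $\N^n$ is a semilinear subset of $\N^{2n}$
  (Eilenberg and Sch\"utzenberger~\cite{ES}).
\item[(F3)]
  The ordered field $\R$ has effective quantifier elimination
  (Tarski~\cite{Tar}).
\item[(F4)]
  For each $r \geq 1$ there is a constant $\kappa_r$ with the following
  property. If a compact convex set $C \subseteq \R^r$ with non-empty interior
  contains no integer point, then there is a non-zero $w \in \Z^r$ such that
  $|w \cdot (y - y')| \leq \kappa_r$ for all $y,y' \in C$ (Khinchine's flatness
  theorem, see \cite[Chapter VII]{Bar}).
\end{itemize}

\section{Decidable logics of laws of truth degrees}\label{sec:results}
We begin with first-order sentences in the language $\{\otimes,1,\leq\}$ with
equality. An \emph{$\exists\forall$-sentence} has the form
\begin{align}
  \exists a_1 \cdots \exists a_k\, \forall x_1 \cdots \forall x_m\; \theta,
  \label{eqn:EA}
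\end{align}
where $\theta$ is quantifier-free and $k,m$ are arbitrary;
\emph{$\forall\exists$-sentences} are defined dually. A sentence is
\emph{satisfiable} if it holds in some tomonoid. The
\emph{$\forall\exists$-theory} of tomonoids consists of the
$\forall\exists$-sentences which hold in all tomonoids, and likewise for
$\exists\forall$. The main result of the paper is the following.

\begin{theorem}\label{th:main}
  Satisfiability of $\exists\forall$-sentences is decidable. Equivalently, the
  $\forall\exists$-theory of totally ordered commutative monoids is decidable.
  \qed
\end{theorem}

As far as quantifier alternations are concerned, this cannot be improved:

\begin{theorem}\label{th:sharp}
  Satisfiability of $\forall\exists$-sentences is undecidable. Equivalently, the
  $\exists\forall$-theory of totally ordered commutative monoids is undecidable.
  \qed
\end{theorem}

We now turn to propositional logics. \emph{Formulas} are built from a set
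$\mathrm{Var}$ of propositional variables and the constants $\overline{0}$ and
$\overline{1}$ by the connectives $\wedge,\vee,\sconj,\Rightarrow$. These are
interpreted in a residuated chain by $\wedge,\vee,\otimes,\rightarrow$. The
value of $\varphi$ under an evaluation $e$ of variables is denoted by
$||\varphi||_e$. A \emph{theory} is a set of formulas, and its \emph{models} are
the evaluations which give all its members the value $1$.

A \emph{law} is a universal sentence $\lambda$ in the language
$\{\otimes,0,1,\leq\}$. An example is the universal closure of~\eqref{eqn:wc}.
We write $\Sigma \models_\lambda \varphi$ if $||\varphi||_e = 1$ for each model
$e$ of $\Sigma$ in each residuated chain which satisfies $\lambda$.

\begin{theorem}\label{th:laws}
  There is an algorithm which, given a law $\lambda$, a finite theory $\Sigma$,
  and a formula $\varphi$, decides whether $\Sigma \models_\lambda \varphi$.
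  \qed
\end{theorem}

Laws arise from propositional axioms as follows. Consider a formula
\begin{align}
  \bigl((\alpha_1 \Rightarrow \beta_1) \wedge \cdots \wedge
  (\alpha_m \Rightarrow \beta_m)\bigr) \Rightarrow
  \bigl((\gamma_1 \Rightarrow \delta_1) \wedge \cdots \wedge
  (\gamma_n \Rightarrow \delta_n)\bigr),
  \label{eqn:fml}
\end{align}
where $\Rightarrow$ does not occur in $\alpha_i,\beta_i,\gamma_j,\delta_j$. It
has the value $1$ under $e$ iff every degree $z$ with
$z \otimes ||\alpha_i||_e \leq ||\beta_i||_e$ for all $i$ also satisfies
$z \otimes ||\gamma_j||_e \leq ||\delta_j||_e$ for all $j$. Minima and maxima
can be removed from this condition by distinguishing cases. In a chain, a
disjunction has the value $1$ iff one of its disjuncts does. Therefore, the
validity of a disjunction of formulas~\eqref{eqn:fml} in a residuated chain is
expressed by a law. Recall that every axiomatic extension of MTL is strongly
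complete with respect to the residuated chains in which its axioms are
valid~\cite{EG}. The logic WCMTL~\cite{MNH} extends MTL by the scheme
\begin{align}
  \bigl((p \sconj q) \Rightarrow \overline{0}\bigr) \vee
  \bigl((q \Rightarrow (p \sconj q)) \Rightarrow p\bigr).
\end{align}
This scheme expresses~\eqref{eqn:wc2}, and it becomes a disjunction of
formulas~\eqref{eqn:fml} after inserting the trivial antecedents
$\overline{1} \Rightarrow \overline{1}$ and $\overline{1}$. We obtain

\begin{corollary}\label{co:wcmtl}
  Provability from finite theories is decidable in WCMTL. More generally, it is
  decidable in every extension of MTL by finitely many axiom schemes which are
  disjunctions of formulas of the form~\eqref{eqn:fml}, and it is decidable
  whether two such extensions coincide.
  \qed
\end{corollary}

Next, we return to the unit interval and admit a constant $\overline{r}$ with
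$||\overline{r}||_e = r$ for each $r \in \RatL$. The degree to which $\Sigma$
entails $\varphi$ over $\mathbf{L} \in \W$, and the degree which is guaranteed
regardless of the choice of $\mathbf{L}$, are
\begin{align}
  ||\varphi||^{\mathbf{L}}_\Sigma &= \textstyle\bigwedge\{||\varphi||_e;\,
  e \text{ is a model of } \Sigma \text{ in } \mathbf{L}\}, \\
  ||\varphi||^{\W}_\Sigma &= \textstyle\bigwedge
  \{||\varphi||^{\mathbf{L}}_\Sigma;\, \mathbf{L} \in \W\}.
  \label{eqn:degW}
\end{align}

\begin{theorem}\label{th:degrees}
  Let $\Sigma$ be a finite theory and $\varphi$ a formula, both with rational
  constants. Then $||\varphi||^{\W}_\Sigma$ is $0$, $1$, or one of the rational
  numbers occurring in $\Sigma$ or $\varphi$, and it can be computed from
  $\Sigma$ and $\varphi$. The degree remains the same if only effective chains
  are admitted in~\eqref{eqn:degW}.
  \qed
\end{theorem}

Finally, we fix $\mathbf{L} \in \W$ and recall RFAL~\cite{Vy}. For maps
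$A,B\!: \mathrm{Var} \to [0,1]$ and $c \in [0,1]$, the inclusion
$A \subseteq B$, the union $A \cup B$, and the multiple $c \otimes A$ are defined
pointwise by $\leq$, $\vee$, and $\otimes$. Furthermore,
$S(A,B) = \bigwedge\{A(p) \rightarrow B(p);\, p \in \mathrm{Var}\}$, so that
$c \leq S(A,B)$ iff $c \otimes A \subseteq B$. An \emph{attribute implication}
is a formula~\eqref{eqn:fml} in which $\alpha_i,\gamma_j$ are rational constants
and $\beta_i,\delta_j$ are variables. It is written as $A \Rightarrow B$, where
$A$ and $B$ take rational values and vanish at all but finitely many variables,
and its value is $S(A,e) \rightarrow S(B,e)$. The relation $\vdash$ is given by
the axioms $A{\cup}B \Rightarrow B$ and the rules
\begin{align*}
  \text{(Cut)}\ \
  \frac{A \Rightarrow B \qquad B{\cup}C \Rightarrow D}{A{\cup}C \Rightarrow D},
  \qquad
  \text{(Mul)}\ \
  \frac{A \Rightarrow B}{c{\otimes}A \Rightarrow c{\otimes}B}
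  \quad (c \in \RatL).
\end{align*}
The degree of provability $|A \Rightarrow B|_\Sigma$ is the supremum of all
$c \in \RatL$ such that $\Sigma \vdash A \Rightarrow c{\otimes}B$. By
\cite[Theorem 2]{Vy}, it equals $||A \Rightarrow B||^{\mathbf{L}}_\Sigma$. For
$\Luk$ and $\Gog$, the next assertion is \cite[Theorem 3]{Vy}.

\begin{theorem}\label{th:fixed}
  Let $\mathbf{L} \in \W$ and let $\Sigma$ be a finite set of attribute
  implications. Then for every $A \Rightarrow B$, the degree
  $c = |A \Rightarrow B|_\Sigma$ is rational and
  $\Sigma \vdash A \Rightarrow c{\otimes}B$. If\/ $\mathbf{L}$ is effective, then
  $c$ can be computed from $\Sigma$, $A$, and $B$, and it is decidable whether
  $\Sigma \vdash A \Rightarrow B$.
  \qed
\end{theorem}

\begin{remark}
  (a)
  Finite chains do not suffice in Corollary~\ref{co:wcmtl}. In a finite weakly
  cancellative chain, each $a < 1$ has a power equal to $0$, and so
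  $a \rightarrow 0 > 0$. Thus, the formula
  $(p \Rightarrow \overline{0}) \Rightarrow \overline{0}$ entails $p$ in all
  these chains. It does not entail $p$ in $\Gog$.

  (b)
  Partial knowledge of the t-norm may be included in $\Sigma$ in
  Theorem~\ref{th:degrees}. For instance, the formula
  $(\overline{0.8} \sconj \overline{0.5}) \Rightarrow \overline{0.35}$ restricts
  the infimum~\eqref{eqn:degW} to the chains with $0.8 \otimes 0.5 \leq 0.35$.
\end{remark}

\section{Proofs and Notes}\label{sec:details}
The unsatisfiable sentences can be enumerated by G\"odel's completeness theorem.
To prove Theorem~\ref{th:main}, we show that each satisfiable
$\exists\forall$-sentence holds in a tomonoid with a finite description from
which the truth of the sentence can be verified. We first obtain descriptions
which involve arbitrary real numbers, and then replace these by numbers with
which we can compute.

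A \emph{description} in integer variables $x = \langle x_1,\ldots,x_n\rangle$ is
a finite Boolean combination $\Phi$ of
\begin{itemize}\parskip=0pt
\item[--] \emph{inequalities} $\ell(x) > 0$, where $\ell$ is an affine function
  with real coefficients (the constant term counts as a coefficient), and
\item[--] \emph{congruences} $h(x) \equiv 0 \pmod m$, where $m \geq 1$ and $h$
  is an affine function with integer coefficients.
\end{itemize}
We denote by $[\Phi]$ the set of all $x \in \Z^n$ which satisfy $\Phi$, and call
such sets \emph{piecewise linear}. By (F1), semilinear sets are piecewise linear.

\begin{lemma}\label{le:preimage}
  Let $R \subseteq \N^n$ be piecewise linear and let $f$ be a partial map from
  $\N^m$ to $\N^n$ with a semilinear graph. Then $f^{-1}(R)$ is piecewise linear.
\end{lemma}
\begin{proof}
  It suffices to consider a graph of the form
  $\langle u_0,v_0\rangle + \sum_{i=1}^s \N\langle u_i,v_i\rangle$. Suppose
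  $\sum_{i=1}^s c_iu_i = 0$ for integers $c_i$. Separating the positive and
  negative $c_i$ gives two points of the graph with the same first component, and
  so $\sum_{i=1}^s c_iv_i = 0$. Hence, $f$ is a restriction of an affine map with
  rational coefficients. The domain of $f$ is semilinear. On the domain, the
  condition $f(u) \in R$ is expressed by substituting the affine map in a
  description of $R$ and clearing the denominators in the congruences.
\end{proof}

\begin{lemma}\label{le:convex}
  If $C \subseteq \Z^k$ and $\Z^k \setminus C$ have disjoint convex hulls, then
  $C$ is piecewise linear.
\end{lemma}
\begin{proof}
  We show by induction on the dimension of an affine subspace $H$ of $\R^k$ that
  $C \cap H$ is piecewise linear. This is clear if $C \cap H$ is empty or equals
  $\Z^k \cap H$, which covers dimension $0$. Otherwise, by the separation
  theorem, there is an affine function $\ell$ which is non-constant on $H$,
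  non-negative on $C \cap H$, and non-positive on $(\Z^k \setminus C) \cap H$.
  Then
  \begin{align*}
    C \cap H = \{x \in \Z^k \cap H;\, \ell(x) > 0\} \cup (C \cap H'),
  \end{align*}
  where $H' = \{x \in H;\, \ell(x) = 0\}$ has a smaller dimension.
\end{proof}

For commuting maps $g_1,\ldots,g_k$ and $u \in \N^k$, we write $g^u$ for the
composition $g_1^{u_1}\cdots g_k^{u_k}$. A vector in $\N^{k-1}$ is regarded as a
vector in $\N^k$ with the last component $0$.

\begin{lemma}\label{le:structure}
  Let $g_1,\ldots,g_k$ be commuting isotone maps of a totally ordered set $X$
  into itself. Then for all $x,y \in X$, the set
  \begin{align}
    \{\langle u,v\rangle \in \N^k \times \N^k;\, g^u(x) \leq g^v(y)\}
    \label{eqn:R}
  \end{align}
  is piecewise linear.
\end{lemma}
\begin{proof}
  By taking complements and exchanging $x$ and $y$, the assertion is equivalent
  to the one with $<$ in place of $\leq$. We use induction on $k$ and, for fixed
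  $k$, on the number of maps $g_i$ which are not injective. We may assume that
  $X$ consists of the elements $g^u(x)$ and $g^u(y)$, because restricting the
  maps does not increase this number.

  \emph{First, suppose that all $g_i$ are injective.} This includes the case
  $k = 0$. Each $g^w$ then preserves and reflects the order, so membership
  in~\eqref{eqn:R} depends only on $v - u$. It suffices to show that the first of
  the sets
  \begin{align*}
    C &= \{v - u;\, g^u(x) \leq g^v(y)\}, &
    P &= \{v - u;\, g^u(y) \leq g^v(y)\}
  \end{align*}
  is piecewise linear. If $g^u(x) \leq g^v(y)$ and $g^{u'}(y) \leq g^{v'}(y)$,
  then
  \begin{align*}
    g^{u+u'}(x) \leq g^{v+u'}(y) \leq g^{v+v'}(y).
  \end{align*}
  Thus $C + P \subseteq C$, and in the same way $P + P \subseteq P$. Moreover,
  $0 \in P$ and $P \cup -P = \Z^k$.

  Suppose that the convex hulls of $C$ and $\Z^k \setminus C$ meet. A solvable
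  finite system of rational linear inequalities has a rational solution, so we
  may take the two convex combinations to have rational weights. Clearing the
  denominators, we get
  \begin{align*}
    c_1 + \cdots + c_n = c'_1 + \cdots + c'_n
  \end{align*}
  with $n \geq 1$, $c_i \in C$, and $c'_i \in \Z^k \setminus C$. From
  $C + P \subseteq C$ we get $c'_i - c_i \notin P$, and hence
  $c_i - c'_i \in P$, for all $i$. But then
  $c'_1 - c_1 = \sum_{i \geq 2}(c_i - c'_i) \in P$, a contradiction. So
  Lemma~\ref{le:convex} applies to $C$.

  \emph{Second, suppose that one of the maps, say $g_k$, is not injective.}
  Let $V$ be the vector space over $\Q$ with a basis
  $\{\mathbf{b}_a;\, a \in X\}$. Putting
  $t_i\mathbf{b}_a = \mathbf{b}_{g_i(a)}$ makes $V$ a module over the polynomial
  ring $\Q[t_1,\ldots,t_k]$, generated by $\mathbf{b}_x$ and $\mathbf{b}_y$. By
  Hilbert's basis theorem, its submodule
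  \begin{align*}
    T = \{\xi \in V;\, t_k^n\xi = 0 \text{ for some } n\}
  \end{align*}
  is finitely generated. Hence, $t_k^NT = 0$ for some $N$. It follows that $T$ is
  generated by finitely many vectors already over $\Q[t_1,\ldots,t_{k-1}]$. Let
  $Z$ be the finite set of all $z \in X$ such that $\mathbf{b}_z$ occurs in one
  of these vectors, and put
  \begin{align*}
    Y = \{g^s(z);\, z \in Z \text{ and } s \in \N^{k-1}\}.
  \end{align*}
  Then $T$ lies in the span of $\{\mathbf{b}_a;\, a \in Y\}$. If $a \neq b$ and
  $g_k^n(a) = g_k^n(b)$ for some $n$, then $\mathbf{b}_a - \mathbf{b}_b \in T$,
  and therefore $g_k^N(a) = g_k^N(b)$ and $a,b \in Y$. Consequently, $g_k$ is
  injective on $X' = g_k^N(X)$, and for all $a,b \in X$,
  \begin{align}
    a < b \quad\text{iff}\quad
    g_k^N(a) < g_k^N(b) \text{ or } (a,b \in Y \text{ and } a < b).
    \label{eqn:split}
  \end{align}
  We put $a = g^u(x)$ and $b = g^v(y)$ and show that each alternative
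  in~\eqref{eqn:split} defines a piecewise linear set of pairs
  $\langle u,v\rangle$.

  The set $X'$ is closed under all $g_i$, and fewer of them are non-injective on
  $X'$ than on $X$. The first alternative is thus covered by the induction
  hypothesis for $X'$ and its elements $g_k^N(x)$ and $g_k^N(y)$.

  For the second one, we observe that for each $z \in Z$, the relation
  \begin{align}
    \{\langle u,s\rangle \in \N^k \times \N^{k-1};\, g^u(x) = g^s(z)\}
    \label{eqn:eq}
  \end{align}
  is semilinear. Indeed, extend the monoid $\N^k$ to a commutative monoid on the
  disjoint union of $\N^k$, $X$, and $\{\infty\}$, in which the product of $u$
  and $a \in X$ is $g^u(a)$, the product of two elements of $X$ is $\infty$, and
  $\infty$ is absorbing. Map $\N^{k+2}$ to this monoid by the identity on $\N^k$
  and by sending the last two generators to $x$ and $z$. Then~\eqref{eqn:eq} says
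  that $\langle u,1,0\rangle$ and $\langle s,0,1\rangle$ have the same image, so
  (F2) and (F1) apply.

  Let $f_{x,z}(u)$ be the lexicographically least $s$ such that
  $\langle u,s\rangle$ belongs to~\eqref{eqn:eq}, if there is one. Define
  $f_{y,z}$ analogously. By (F1), these partial maps have semilinear graphs. The
  second alternative in~\eqref{eqn:split} holds iff, for some $z,z' \in Z$, the
  pair $\langle f_{x,z}(u),f_{y,z'}(v)\rangle$ is defined and belongs to
  \begin{align*}
    \{\langle s,s'\rangle \in \N^{k-1} \times \N^{k-1};\, g^s(z) < g^{s'}(z')\}.
  \end{align*}
  This set is piecewise linear by the induction hypothesis for
  $g_1,\ldots,g_{k-1}$. Since $Z$ is finite, Lemma~\ref{le:preimage} finishes
  the proof.
\end{proof}

We now introduce the numbers with which we compute. Let
$\tau_1,\tau_2,\tau_3,\ldots$ be the numbers
$\exp\sqrt{2},\exp\sqrt{3},\exp\sqrt{5},\ldots$, one for each prime. They can be
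approximated effectively with any precision and, by the Lindemann--Weierstrass
theorem, they are algebraically independent over $\Q$. Let $K$ be the field of
all real numbers which are algebraic over $\Q(\tau_1,\tau_2,\ldots)$. By (F3),
these are exactly the numbers definable in the ordered field $\R$ with parameters
$\tau_i$. We use the defining formulas as names of the elements of $K$.

\begin{lemma}\label{le:K}
  The truth of first-order sentences about the ordered field $\R$ with parameters
  from $K$ is decidable. Moreover, given $\beta_1,\ldots,\beta_s \in K$, one can
  compute a basis of the space of their linear relations over $\Q$.
\end{lemma}
\begin{proof}
  By (F3), the first problem reduces to finding the sign of
  $P(\tau_1,\ldots,\tau_d)$ for a rational polynomial $P$. Unless $P$ is the zero
  polynomial, this number is non-zero and its sign is found by approximation.

  For the second problem, we search for $d \in \N$, $\gamma \in K$, and rational
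  polynomials in $T = \langle T_1,\ldots,T_d\rangle$ and $Y$, namely an
  irreducible $P(T,Y)$ of some degree $r \geq 1$ in $Y$, a non-zero $D(T)$, and
  $N_1(T,Y),\ldots,N_s(T,Y)$ of degrees less than $r$ in $Y$, such that
  \begin{align*}
    P(\tau,\gamma) = 0 \quad\text{and}\quad
    D(\tau)\beta_i = N_i(\tau,\gamma) \text{ for all } i,
  \end{align*}
  where $\tau = \langle\tau_1,\ldots,\tau_d\rangle$. Such data exist by the
  primitive element theorem. They can be recognized using the first part and the
  decidability of irreducibility of rational polynomials. By Gauss's lemma,
  $\gamma$ then has degree $r$ over $\Q(\tau)$. Therefore, the rational linear
  relations among the $\beta_i$ are exactly those among the polynomials $N_i$.
\end{proof}

In what follows, $F$ is a finitely generated subfield of $\R$. Embeddings
$\sigma\!: F \to \R$ are embeddings of fields and need not preserve the order.
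If $\chi$ is a sentence with parameters from $F$, or a description with
coefficients from $F$, then $\chi^\sigma$ results by applying $\sigma$ to these
numbers.

\begin{lemma}\label{le:embed}
  Let $\chi$ be a true first-order sentence about the ordered field $\R$ with
  parameters from $F$. Then $\chi^\sigma$ is true for some embedding
  $\sigma\!: F \to K$.
\end{lemma}
\begin{proof}
  Let $\alpha = \langle\alpha_1,\ldots,\alpha_m\rangle$ generate $F$ and include
  the parameters of $\chi$, and let $\alpha_1,\ldots,\alpha_d$ be a transcendence
  basis of $F$. Let $G$ be the set of all $\beta \in \R^m$ such that $\chi$ holds
  with $\beta$ in place of $\alpha$ and every rational polynomial vanishing at
  $\alpha$ vanishes at $\beta$. These polynomials form a finitely generated
  ideal, so $G$ is definable without parameters. By (F3), the projection of $G$
  to the first $d$ coordinates is given by sign conditions on finitely many
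  non-zero rational polynomials. None of them vanishes at
  $\langle\alpha_1,\ldots,\alpha_d\rangle$, so the projection contains a
  neighborhood of this point. Hence, there is $\beta \in G$ such that
  $\beta_i - \tau_i \in \Q$ for $i = 1,\ldots,d$.

  The assignment $\alpha \mapsto \beta$ defines a ring homomorphism
  $\Q[\alpha] \to \R$ which is injective on $\Q[\alpha_1,\ldots,\alpha_d]$. Each
  non-zero element of $\Q[\alpha]$ divides a non-zero element of this subring,
  namely the constant term of its minimal polynomial with the denominators
  cleared. So the homomorphism is injective and extends to an embedding $\sigma$
  of $F$. Its image is algebraic over $\Q(\tau_1,\ldots,\tau_d)$ and thus lies
  in $K$.
\end{proof}

The statement $[\Phi] = \emptyset$ quantifies over integers, so
Lemma~\ref{le:embed} does not apply to it directly. The next two lemmas bridge
this gap.

\begin{lemma}\label{le:flat}
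  Let $r \geq 1$ and let $U \subseteq \R^r$ be an open convex set without integer
  points. Then there are a non-zero $w \in \Z^r$ and $N \in \N$ such that
  \begin{align}
    |w \cdot y| \leq N \quad\text{for all } y \in U.
    \label{eqn:strip}
  \end{align}
\end{lemma}
\begin{proof}
  We may assume $U \neq \emptyset$. Write $U$ as the union of compact convex sets
  $C_1 \subseteq C_2 \subseteq \cdots$, where $C_1$ contains a ball. Let $w_i$ be
  the vector given by (F4) for $C_i$. The ball yields a bound on the length of
  $w_i$ which does not depend on $i$, so some $w$ equals $w_i$ for infinitely
  many $i$. Then $|w \cdot (y - y')| \leq \kappa_r$ for all $y,y' \in U$.
\end{proof}

\begin{lemma}\label{le:transfer}
  Let $\Phi$ be a description.
  \begin{itemize}\parskip=0pt
  \item[\itm{1}] If $\Phi$ has coefficients in $F$ and $[\Phi] = \emptyset$, then
    $[\Phi^\sigma] = \emptyset$ for some embedding $\sigma\!: F \to K$.
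  \item[\itm{2}] For $\Phi$ with coefficients in $K$, it is decidable whether
    $[\Phi] = \emptyset$.
  \end{itemize}
\end{lemma}
\begin{proof}
  By a \emph{cell} we mean a conjunction of inequalities $\ell(x) > 0$,
  congruences, and linear equations with \emph{rational} coefficients. We first
  rewrite $\Phi$ as a disjunction of cells. A negated congruence is a disjunction
  of congruences. The negation of $\ell(x) > 0$ says that $-\ell(x) > 0$ or
  $\ell(x) = 0$. Choose a basis $\gamma_1,\ldots,\gamma_s$ of the span of the
  coefficients of $\ell$ over $\Q$, and write $\ell = \sum_i \gamma_i\ell_i$ with
  rational affine functions $\ell_i$. At integer points, $\ell$ vanishes iff
  all $\ell_i$ do. Embeddings preserve linear independence over $\Q$, so the same
  $\ell_i$ serve for $\ell^\sigma$. Passing to a disjunctive normal form, we get
  cells $\Psi_1,\ldots,\Psi_t$ with coefficients in $F$ such that
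  \begin{align}
    [\Phi^\sigma] = [\Psi_1^\sigma] \cup \cdots \cup [\Psi_t^\sigma]
    \label{eqn:cells}
  \end{align}
  for every embedding $\sigma\!: F \to \R$, including the inclusion. For
  coefficients in $K$, the cells can be computed by Lemma~\ref{le:K}.

  Consider a cell $\Psi$. Its equations and congruences are not affected by
  $\sigma$. If they have no integer solution, we say that $\Psi$ has \emph{rank}
  $-1$. Otherwise, their integer solutions form a coset of a subgroup of $\Z^n$,
  i.e., the image of $\Z^r$ under an injective affine map $h$ with integer
  coefficients, and we say that $\Psi$ has rank $r$. The rank and $h$ are
  computable by integer linear algebra. Let $U_\Psi$ be the set of all
  $y \in \R^r$ such that $h(y)$ satisfies the inequalities of $\Psi$. It is open
  and convex, and $[\Psi] = h(U_\Psi \cap \Z^r)$.

  For a non-zero $w \in \Z^r$ and $j \in \Z$, let $\Psi_{w,j}$ be the cell in the
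  variables $y$ which consists of the inequalities defining $U_\Psi$ and the
  equation $w \cdot y = j$. Its rank is less than $r$. If $U = U_\Psi$
  satisfies~\eqref{eqn:strip}, then
  \begin{align}
    [\Psi] = \emptyset \quad\text{iff}\quad
    [\Psi_{w,j}] = \emptyset \text{ for all } j = -N,\ldots,N.
    \label{eqn:branch}
  \end{align}
  We use the same $h$ for $\Psi$ and $\Psi^\sigma$, so that
  $(\Psi^\sigma)_{w,j} = (\Psi_{w,j})^\sigma$.

  To prove \itm{1}, we assign to each cell $\Psi$ over $F$ with
  $[\Psi] = \emptyset$ a true sentence $\chi_\Psi$ about $\R$, with parameters
  from $F$, such that for every embedding $\sigma\!: F \to \R$,
  \begin{align}
    \chi_\Psi^\sigma \quad\text{implies}\quad [\Psi^\sigma] = \emptyset.
    \label{eqn:cert}
  \end{align}
  We use induction on the rank $r$. For $r = -1$, take $0 = 0$. For $r = 0$, let
  $\chi_\Psi$ say that the only solution of the equations and congruences
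  violates one of the inequalities. For $r \geq 1$, Lemma~\ref{le:flat} gives $w$
  and $N$ for $U_\Psi$. Let $\chi_\Psi$ be the conjunction of~\eqref{eqn:strip},
  which is a first-order sentence about the coefficients of $\Psi$, and the
  sentences assigned to $\Psi_{w,j}$ for $|j| \leq N$. Then~\eqref{eqn:cert}
  follows from~\eqref{eqn:branch} for $\Psi^\sigma$. It remains to apply
  Lemma~\ref{le:embed} to the conjunction of
  $\chi_{\Psi_1},\ldots,\chi_{\Psi_t}$ and to use~\eqref{eqn:cells}.

  To prove \itm{2}, we decide whether $[\Psi] = \emptyset$ by recursion on the
  rank. Ranks $-1$ and $0$ are handled directly using Lemma~\ref{le:K}. For
  $r \geq 1$, we search in parallel for an integer point of $U_\Psi$ and for
  $w \neq 0$ and $N$ which satisfy~\eqref{eqn:strip}. Each candidate can be tested
  by Lemma~\ref{le:K}, and one of the searches succeeds by Lemma~\ref{le:flat}.
  In the first case, $[\Psi] \neq \emptyset$. In the second case, we
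  use~\eqref{eqn:branch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Consider a sentence~\eqref{eqn:EA}. We may assume that $k \geq 1$, $m \geq 3$,
  each equality in $\theta$ has been replaced by two inequalities, and $\theta$
  has the following among its conjuncts:
  \begin{itemize}\parskip=0pt
  \item[--] $x_1 \leq x_2$ or $x_2 \leq x_1$;
  \item[--] if $x_1 \leq x_2$ and $x_2 \leq x_3$, then $x_1 \leq x_3$;
  \item[--] if $x_1 \leq x_2$, then $x_1 \otimes x_3 \leq x_2 \otimes x_3$.
  \end{itemize}
  Let $\Phi$ be a description in $2k$ variables. We interpret $\theta$ in $\N^k$
  by reading $a_i$ as the $i$th unit vector, $1$ as the zero vector, $\otimes$ as
  addition, and $u \leq v$ as $\Phi(u,v)$. Each term then becomes an affine
  function of the vectors $x_1,\ldots,x_m$ with integer coefficients. Hence, the
  condition
  \begin{quote}
    $x_1,\ldots,x_m \in \N^k$ and $\theta$ fails
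  \end{quote}
  is a description $\Phi_\theta$ in $km$ variables. Its coefficients are integers
  or integer combinations of the coefficients of $\Phi$, and so
  $(\Phi^\sigma)_\theta = (\Phi_\theta)^\sigma$. We claim that
  \begin{align}
    \text{\eqref{eqn:EA} is satisfiable}\quad\text{iff}\quad
    [\Phi_\theta] = \emptyset \text{ for some $\Phi$ with coefficients in } K.
    \label{eqn:claim}
  \end{align}

  Suppose $[\Phi_\theta] = \emptyset$. By the three conjuncts, $\Phi$ defines a
  total preorder on $\N^k$ which is compatible with addition. The quotient by the
  associated equivalence is a tomonoid. It satisfies~\eqref{eqn:EA}, with the
  classes of the unit vectors as witnesses.

  Conversely, let~\eqref{eqn:EA} hold in a tomonoid with witnesses
  $a_1,\ldots,a_k$. We apply Lemma~\ref{le:structure} with
  $g_i(z) = a_i \otimes z$ and $x = y = 1$, and get a description $\Phi$ of the
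  set of all $\langle u,v\rangle$ such that
  \begin{align*}
    a_1^{u_1} \otimes \cdots \otimes a_k^{u_k} \leq
    a_1^{v_1} \otimes \cdots \otimes a_k^{v_k}.
  \end{align*}
  Since $\theta$ holds for all products of the witnesses,
  $[\Phi_\theta] = \emptyset$. Let $F$ be generated by the coefficients of
  $\Phi$. Lemma~\ref{le:transfer}\,\itm{1} gives $\sigma\!: F \to K$ such that
  $[(\Phi^\sigma)_\theta] = [(\Phi_\theta)^\sigma] = \emptyset$. This
  proves~\eqref{eqn:claim}.

  The descriptions with coefficients in $K$ can be enumerated. By
  \eqref{eqn:claim} and Lemma~\ref{le:transfer}\,\itm{2}, the satisfiable
  $\exists\forall$-sentences are recursively enumerable. So are the
  unsatisfiable ones, because tomonoids are finitely axiomatized. Running both
  enumerations decides satisfiability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
  By a theorem of Kalm\'ar and Sur\'anyi, it is undecidable whether a
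  $\forall\exists$-sentence $\eta$ with one binary relation symbol $E$, no other
  symbols, and no equality has a model, see~\cite{BGG}. Assume that negations in
  $\eta$ occur only in front of atoms. Writing powers with respect to $\otimes$,
  put
  \begin{align*}
    V(x)&\!: \ x^9 \neq x^{10}, \\
    E^+(x,y)&\!: \ \exists z\, (z^2 = x^2 \otimes y), \\
    E^-(x,y)&\!: \ \exists z\, (z^3 = x^3 \otimes y).
  \end{align*}
  Let $\eta'$ result from $\eta$ by restricting the quantifiers to $V$ and
  replacing unnegated atoms by $E^+$ and negated atoms by $E^-$. Let $\eta^*$ say
  that $\eta'$ holds, that $V$ is non-empty, and that no pair of elements of $V$
  satisfies both $E^+$ and $E^-$. Then $\eta^*$ can be written as a
  $\forall\exists$-sentence. If it holds in a tomonoid, then
  $\langle V,E^+\rangle$ is a model of $\eta$.

  Conversely, suppose $\eta$ has a model. It then has one whose universe is a
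  countable set $D \subseteq (1,\frac{10}{9})$ which is linearly independent over
  $\Q$. Let $M$ consist of $0$, the interval $[2,10]$, the set $D$, the numbers
  $x + \frac{y}{2}$ for $\langle x,y\rangle \in E$, and the numbers
  $x + \frac{y}{3}$ for $\langle x,y\rangle \in D^2 \setminus E$. All non-zero
  elements of $M$ exceed $1$, so $M$ is a tomonoid under $\min\{x + y,10\}$ and
  the natural order, with the number $0$ as its unit. In this tomonoid, $V$
  defines $D$. For $x,y \in D$, the numbers $x + \frac{y}{2}$ and
  $x + \frac{y}{3}$ lie in the disjoint intervals $(\frac{3}{2},\frac{5}{3})$ and
  $(\frac{4}{3},\frac{40}{27})$, and each of them determines
  $\langle x,y\rangle$ by linear independence. Thus, $E^+$ and $E^-$ define $E$
  and its complement on $D$, and $\eta^*$ holds in $M$.
\end{proof}

We proceed to the propositional logics. The use of Dickson's lemma in the next
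proof is well known, cf.~\cite{BvA,Hor}.

\begin{proof}[Proof of Theorem~\ref{th:laws}]
  Take a first-order variable $a_\psi$ for each subformula $\psi$ of a member of
  $\Sigma \cup \{\varphi,\overline{0},\overline{1}\}$. Let $\Delta$ be the
  conjunction of the following conditions, for all subformulas to which they
  apply:
  \begin{itemize}\parskip=0pt
  \item[--] $a_{\overline{1}} = 1$,
    $\forall z\,(a_{\overline{0}} \leq z \leq 1)$, and $\lambda$ with
    $a_{\overline{0}}$ in place of $0$;
  \item[--] $a_{\psi \wedge \rho}$, $a_{\psi \vee \rho}$, and
    $a_{\psi \sconj \rho}$ are the minimum, maximum, and product of $a_\psi$ and
    $a_\rho$, respectively;
  \item[--] $\forall z\,(z \otimes a_\psi \leq a_\rho \text{ iff }
    z \leq a_{\psi \Rightarrow \rho})$;
  \item[--] $a_\psi = 1$ for all $\psi \in \Sigma$.
  \end{itemize}
  The condition $\Delta$ is universal. A model $e$ of $\Sigma$ in a residuated
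  chain satisfying $\lambda$ gives a solution $a_\psi = ||\psi||_e$ of $\Delta$.

  Conversely, take a solution of $\Delta$ in a tomonoid. It is also a solution in
  the submonoid $\mathbf{M}$ generated by its components. Since $1$ is the
  greatest element, a product of generators does not increase when the exponents
  increase. By Dickson's lemma, a set of exponent vectors has only finitely many
  minimal members. Therefore,
  \begin{align}
    \text{every non-empty subset of $M$ has a greatest element.}
    \label{eqn:dwo}
  \end{align}
  In particular, $a \rightarrow b = \max\{z \in M;\, z \otimes a \leq b\}$ exists
  for all $a,b \in M$, because the set contains $b$. So $\mathbf{M}$ is a
  residuated chain which satisfies $\lambda$. By induction on formulas, an
  evaluation with $e(p) = a_p$ satisfies $||\psi||_e = a_\psi$ for all
  subformulas $\psi$, and hence it is a model of $\Sigma$.

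  Altogether, $\Sigma \models_\lambda \varphi$ fails iff the existential closure
  of ``$\Delta$ and $a_\varphi < 1$'' is satisfiable. This is decidable by
  Theorem~\ref{th:main}.
\end{proof}

In order to move counterexamples to the unit interval, we use a lexicographic
product. Constructions of this type go back to Jenei and Montagna~\cite{JM}, and
the completeness of WCMTL with respect to standard chains for finite theories is
due to~\cite{MNH}. We give the details because we have to control the rational
constants and computability.

\begin{proof}[Proof of Theorem~\ref{th:degrees}]
  Let $0 = r_0 < \cdots < r_n = 1$ list $0$, $1$, and the rational numbers
  occurring in $\Sigma$ or $\varphi$. Form $\Delta$ as in the previous proof for
  the law~\eqref{eqn:wc}, treating $\overline{r_1},\ldots,\overline{r_{n-1}}$ as
  propositional variables. For $i = 1,\ldots,n$, let $\vartheta_i$ be the
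  existential closure of
  \begin{align*}
    \Delta \quad\text{and}\quad
    a_{\overline{r_0}} < \cdots < a_{\overline{r_n}} \quad\text{and}\quad
    a_\varphi < a_{\overline{r_i}}.
  \end{align*}
  If $\vartheta_i$ is unsatisfiable, then $||\varphi||^{\W}_\Sigma \geq r_i$. We
  show that if $\vartheta_i$ is satisfiable, then the infimum of
  $||\varphi||^{\mathbf{L}}_\Sigma$ over the effective $\mathbf{L} \in \W$ is at
  most $r_{i-1}$. This proves the theorem: both infima equal $r_{i-1}$ for the
  least $i$ such that $\vartheta_i$ is satisfiable, they equal $1$ if there is no
  such $i$, and Theorem~\ref{th:main} tells which case occurs.

  Let $\vartheta_i$ be satisfiable. By~\eqref{eqn:claim}, it holds in a quotient
  $\mathbf{M}$ of some $\N^k$ which is generated by the witnesses and whose order
  has a description with coefficients in $K$. As in the previous proof,
  $\mathbf{M}$ is a weakly cancellative residuated chain
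  satisfying~\eqref{eqn:dwo}. Its order is decidable by Lemma~\ref{le:K}. Its
  residuum is computable as well: we search for $c$ such that no $z$ violates
  ``$z \otimes a \leq b$ iff $z \leq c$,'' which can be tested by
  Lemma~\ref{le:transfer}\,\itm{2}.

  Order $(M \setminus \{0\}) \times (0,1]$ lexicographically and add a least
  element $0$. Denote the result by $M^*$, identify each pair
  $\langle 0,s\rangle$ with $0$, and put
  \begin{align*}
    \langle a,s\rangle \otimes \langle b,t\rangle =
    \langle a \otimes b, st\rangle.
  \end{align*}
  This is a commutative monoid with unit $\langle 1,1\rangle$. By~\eqref{eqn:wc}
  in $\mathbf{M}$, if $x < y$ and $x \otimes z \neq 0$ in $M^*$, then
  $x \otimes z < y \otimes z$. So the multiplication is isotone and weakly
  cancellative. It has a residuum, given by $0 \rightarrow y = \langle 1,1\rangle$
  and, for $a \neq 0$, by
  \begin{align*}
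    \langle a,s\rangle \rightarrow \langle b,t\rangle =
    \begin{cases}
      \langle a \rightarrow b, \min\{1,t/s\}\rangle,
      &\text{if } a \otimes (a \rightarrow b) = b \neq 0, \\
      \langle a \rightarrow b, 1\rangle, &\text{otherwise.}
    \end{cases}
  \end{align*}
  Thus, $a \mapsto \langle a,1\rangle$ embeds $\mathbf{M}$ in a weakly
  cancellative residuated chain $\mathbf{M}^*$, and we identify $\mathbf{M}$ with
  its image. By~\eqref{eqn:dwo}, the order of $M^*$ is complete. The pairs with a
  rational second component, including $0$, form a countable subalgebra $D$ with a
  decidable order and computable operations. It contains $M$, and between any two
  distinct elements of $M^*$ there is an element of $D$.

  Cantor's back-and-forth argument yields a computable order isomorphism from $D$
  onto $\RatL$ which sends $a_{\overline{r_j}}$ to $r_j$ for all $j$. If
  $a_\varphi \leq a_{\overline{r_{i-1}}}$, the image of $a_\varphi$ is at most
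  $r_{i-1}$. Otherwise, we may in addition prescribe the image of $a_\varphi$ to
  be any rational number in $(r_{i-1},r_i)$. The isomorphism extends by suprema
  to an order isomorphism from $M^*$ onto $[0,1]$. Transferring the operations
  along it, we get an effective $\mathbf{L} \in \W$ and a model of $\Sigma$ in
  $\mathbf{L}$ under which the value of $\varphi$ is the image of $a_\varphi$.
  The infimum of these values is at most $r_{i-1}$, as required.
\end{proof}

\begin{remark}
  (a)
  Entailment over $\W$ differs from entailment over $\Luk$ and $\Gog$ already for
  attribute implications. Let $\Sigma$ consist of
  $(\overline{0.8} \Rightarrow p) \Rightarrow (\overline{0.8} \Rightarrow q)$ and
  let $\varphi$ be
  $(\overline{0.5} \Rightarrow p) \Rightarrow (\overline{0.5} \Rightarrow q)$. In
  $\Luk$ and $\Gog$, each model satisfies $0.8 \wedge e(p) \leq e(q)$, so
  $\varphi$ follows to degree $1$. In any standard chain, each model satisfies
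  $0.8 \otimes e(p) \leq e(q)$, so the degree is at least $0.8$. Now take the
  chain $1 > \frac14 > \frac18 > \frac1{16} > \cdots > 0$ with the ordinary
  product, and interpret $\overline{0.8}$, $\overline{0.5}$, $p$, $q$ by
  $\frac14$, $\frac18$, $\frac18$, $\frac1{16}$. This is a model of $\Sigma$ in
  which $\varphi$ has the same value as $\overline{0.8}$. By the previous proof,
  $||\varphi||^{\W}_\Sigma = 0.8$.

  (b)
  The algorithm of Theorem~\ref{th:main} relies on unbounded searches, and we
  claim no bound on its complexity. Note also that Theorem~\ref{th:laws} refers
  to all residuated chains satisfying a law. We have made the passage to standard
  chains only for weak cancellation.
\end{remark}

\section{Least Models over a Fixed Structure}\label{sec:least}
It remains to prove Theorem~\ref{th:fixed}. Let $\mathbf{L}$ be a weakly
cancellative standard chain and let $\Sigma$ be a set of attribute implications.
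An evaluation $f$ is a model of $\Sigma$ iff $S(A,f) \otimes B \subseteq f$ for
all $A \Rightarrow B \in \Sigma$. As in~\cite{Vy}, for an evaluation $e$ we put
$e^0_\Sigma = e$ and
\begin{align}
  e^{n+1}_\Sigma &= e^n_\Sigma \cup
  \textstyle\bigcup\{S(A,e^n_\Sigma) \otimes B;\, A \Rightarrow B \in \Sigma\},
  \label{eqn:iter} \\
  e^\omega_\Sigma &= \textstyle\bigcup\{e^n_\Sigma;\, n \in \N\}.
\end{align}
By Lemma~\ref{le:wc} and \cite[Lemma 9]{Vy}, $e^\omega_\Sigma$ is the least model
of $\Sigma$ containing $e$.

In~\cite{Vy}, termination of~\eqref{eqn:iter} is derived from finiteness of
subalgebras for $\Luk$ and from unboundedness of geometric sequences for $\Gog$.
Neither argument is available in general. For example, in the chains
$\mathbf{M}^*$ of Section~\ref{sec:details}, the powers of
$\langle 1,\frac12\rangle$ are pairwise distinct and all of them stay above every
$\langle a,1\rangle$ with $a < 1$. We show instead that values which are reached
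only in the limit could all be lowered without violating $\Sigma$.

\begin{lemma}\label{le:fin}
  Let $\mathbf{L}$ be a weakly cancellative standard chain and let $\Sigma$ be a
  finite set of attribute implications. Then for every evaluation $e$ there is
  $n \in \N$ such that $e^n_\Sigma = e^\omega_\Sigma$.
\end{lemma}
\begin{proof}
  Put $f = e^\omega_\Sigma$ and
  \begin{align*}
    P = \{p \in \mathrm{Var};\, e^j_\Sigma(p) < f(p) \text{ for all } j \in \N\}.
  \end{align*}
  Only the finitely many variables occurring in $\Sigma$ change their values
  in~\eqref{eqn:iter}. Hence, $P$ is finite and it suffices to prove that it is
  empty. Suppose it is not.

  Call $A \Rightarrow B \in \Sigma$ \emph{settled} if $S(A,e^j_\Sigma) = S(A,f)$
  for some $j$. Since $\Sigma$ is finite, there is $n$ such that
  \begin{align}
    S(A,f) \otimes B \subseteq e^n_\Sigma
    \quad\text{for all settled } A \Rightarrow B.
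    \label{eqn:settled}
  \end{align}
  By left-continuity, $f(p) = \bigvee\{c \otimes f(p);\, c < 1\}$. So there is
  $c < 1$ such that $e^n_\Sigma(p) < c \otimes f(p)$ for all $p \in P$. For these
  $p$ we have $c \otimes f(p) > 0$, and thus $c \otimes f(p) < f(p)$
  by~\eqref{eqn:wc}. Put
  \begin{align*}
    f'(p) =
    \begin{cases}
      c \otimes f(p), &\text{if } p \in P, \\
      f(p), &\text{otherwise.}
    \end{cases}
  \end{align*}
  Then $e \subseteq e^n_\Sigma \subseteq f'$ and
  $c \otimes f \subseteq f' \subseteq f$, but $f' \neq f$. We prove that $f'$ is
  a model of $\Sigma$, which contradicts the minimality of $f$.

  Let $A \Rightarrow B \in \Sigma$ and $s = S(A,f)$. If the formula is settled,
  then~\eqref{eqn:settled} gives
  $S(A,f') \otimes B \subseteq s \otimes B \subseteq e^n_\Sigma \subseteq f'$.
  Otherwise, $s \otimes A \nsubseteq e^j_\Sigma$ for all $j$. Since the
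  evaluations $e^j_\Sigma$ increase and $A$ vanishes at all but finitely many
  variables, there is a single $p$ such that
  \begin{align*}
    e^j_\Sigma(p) < s \otimes A(p) \leq f(p) \quad\text{for all } j.
  \end{align*}
  Hence, $p \in P$ and $s \otimes A(p) = f(p)$. Since $f'(p) > 0$,
  condition~\eqref{eqn:wc2} yields
  \begin{align*}
    S(A,f') \leq A(p) \rightarrow f'(p) =
    A(p) \rightarrow (A(p) \otimes c \otimes s) = c \otimes s.
  \end{align*}
  As $f$ is a model of $\Sigma$, we conclude that
  $S(A,f') \otimes B \subseteq c \otimes s \otimes B \subseteq
  c \otimes f \subseteq f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
  The rest of the argument follows~\cite{Vy}. By Lemma~\ref{le:fin} and
  \cite[Corollary 10]{Vy}, there is $n$ such that
  \begin{align*}
    c = |A \Rightarrow B|_\Sigma = S(B,A^\omega_\Sigma) = S(B,A^n_\Sigma).
  \end{align*}
  This degree is rational because $\mathbf{L}$ is rationally closed. By
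  \cite[Lemma 12]{Vy}, $\Sigma \vdash A \Rightarrow A^n_\Sigma$. The formula
  $A^n_\Sigma \Rightarrow c{\otimes}B$ is an axiom, so (Cut) gives
  $\Sigma \vdash A \Rightarrow c{\otimes}B$. In particular,
  $\Sigma \vdash A \Rightarrow B$ iff $c = 1$. If $\mathbf{L}$ is effective, we
  compute~\eqref{eqn:iter} until two consecutive evaluations agree and then
  evaluate $S(B,A^n_\Sigma)$.
\end{proof}

\subsubsection*{Conclusion}
Satisfiability in totally ordered commutative monoids is decidable for
$\exists\forall$-sentences and undecidable for $\forall\exists$-sentences. The
positive result gives one decision procedure for entailment from finite theories
over all classes of residuated chains defined by a universal law of
multiplication and order, and in particular for WCMTL. For the structures covered
by the completeness theorem of RFAL, degrees of entailment from finite theories
are computable in two senses: for arbitrary formulas over the whole class, and
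for attribute implications over each of its effective members. The complexity of
these problems is left open.

\footnotesize
\begin{thebibliography}{99}
\bibitem{BLR}
A.~R. Balasubramanian, T.~Lang, and R.~Ramanayake, \emph{Decidability and
complexity in weakening and contraction hypersequent substructural logics},
Proc. LICS 2021, arXiv:2104.09716.

\bibitem{Bar}
A.~Barvinok, \emph{A Course in Convexity}, American Mathematical Society, 2002.

\bibitem{BvA}
W.~J. Blok and C.~J. van Alten, \emph{The finite embeddability property for
residuated lattices, pocrims and BCK-algebras}, Algebra Universalis \textbf{48}
(2002), 253--271.

\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich, \emph{The Classical Decision Problem},
Springer, 1997.

\bibitem{DMS}
J.~Draisma, G.~Metcalfe, and S.~Santschi, \emph{The space of preorders on a
commutative monoid}, arXiv:2607.07473, 2026.

\bibitem{ES}
S.~Eilenberg and M.~P. Sch\"utzenberger, \emph{Rational sets in commutative
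monoids}, J. Algebra \textbf{13} (1969), 173--191.

\bibitem{EG}
F.~Esteva and L.~Godo, \emph{Monoidal t-norm based logic: towards a logic for
left-continuous t-norms}, Fuzzy Sets and Systems \textbf{124} (2001), 271--288.

\bibitem{GS}
S.~Ginsburg and E.~H. Spanier, \emph{Semigroups, Presburger formulas, and
languages}, Pacific J. Math. \textbf{16} (1966), 285--296.

\bibitem{Haj}
P.~H\'ajek, \emph{Metamathematics of Fuzzy Logic}, Kluwer, 1998.

\bibitem{Hor}
R.~Hor\v{c}\'{\i}k, \emph{Decidability of cancellative extension of monoidal
t-norm based logic}, Logic J. IGPL \textbf{14} (2006), 827--843.

\bibitem{JM}
S.~Jenei and F.~Montagna, \emph{A proof of standard completeness for Esteva and
Godo's logic MTL}, Studia Logica \textbf{70} (2002), 183--192.

\bibitem{KP}
L.~Khachiyan and L.~Porkolab, \emph{Integer optimization on convex semialgebraic
sets}, Discrete Comput. Geom. \textbf{23} (2000), 207--224.

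\bibitem{Len}
H.~W. Lenstra, Jr., \emph{Integer programming with a fixed number of variables},
Math. Oper. Res. \textbf{8} (1983), 538--548.

\bibitem{MNH}
F.~Montagna, C.~Noguera, and R.~Hor\v{c}\'{\i}k, \emph{On weakly cancellative
fuzzy logics}, J. Logic Comput. \textbf{16} (2006), 423--450.

\bibitem{Rob}
L.~Robbiano, \emph{Term orderings on the polynomial ring}, Proc. EUROCAL~'85,
Lecture Notes in Computer Science, vol. 204, Springer, 1985, pp.~513--517.

\bibitem{Tar}
A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry},
University of California Press, 1951.

\bibitem{Vy}
V.~Vychodil, \emph{Rational fuzzy attribute logic}, arXiv:1502.07326, 2015.
\end{thebibliography}

\end{document}
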